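# Safe Output Feedback from an Inexact Model: Near-Optimality among All Causal Controllers, Uniformly in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed from noisy data must respect hard constraints on a plant that is known only up to an error $\epsilon$. Existing bounds on the resulting loss in output feedback compare with the best linear controller and leave the effect of active constraints unquantified. We determine the order of the loss, up to logarithms, against *all* safe causal controllers that know the plant. We assume linear dynamics, positive definite quadratic costs, bounded convex constraints, and an estimated model that can be stabilized and kept safe with a margin. The noise is i.i.d. and bounded, with a density that is bounded below near the origin and $\alpha$-Hölder in total variation. For small $\epsilon$, we show that any policy that is safe for the model, even a discontinuous one, can be made robustly safe at an extra cost of $O(\epsilon^\alpha\log^2(1/\epsilon))$ per step, for every horizon. The conversion uses polynomially many simulations of the policy. Applied to a near-optimal model-based policy, it is near-optimal for the true plant at the same rate. The exponent $\alpha$ cannot be improved over this class of problems, and with two-valued sensor noise the worst-case loss does not vanish with $\epsilon$.

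## I. Introduction

When a constrained system is controlled from noisy input-output records, the designer has an estimated model and a bound on its error. Safety must hold for every plant within that bound. The basic question is how much performance is lost relative to a designer who knows the plant.

Without constraints, this loss is well understood for linear-quadratic problems [3], [4]. Dean, Tu, Matni and Recht [2] added hard constraints under state measurements. Furieri, Guo, Martin and Ferrari-Trecate [1] treated noisy output measurements. They obtained a tractable robust design whose relative suboptimality is linear in the model error, plus a term $S(\epsilon_\infty)$ caused by constraint tightening.

Three issues remain. First, $S$ is shown to vanish when the constraints are inactive, and is otherwise evaluated numerically. Second, the constants grow with the open-loop responses, and hence with the horizon for unstable plants. Third, the benchmark is the best *linear* policy. Under hard constraints and bounded noise the optimal policy is generally nonlinear, so the bound does not measure the distance to the optimum.

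The third issue changes the nature of the problem. A nonlinear output-feedback policy can be discontinuous, and it need never forget a wrong inference about the state. A small model error may therefore have a lasting effect. Nonlinear benchmarks have been studied in safe learning for scalar systems with measured state [5], and recent multivariable regret bounds also use the state [6]. Output-feedback safety filters [7] enforce constraints around a given policy, but do not aim to preserve its expected cost. For general partially observed problems, robustness to model errors is studied in [8] and quantified in [9]. The average-cost bounds of [9] rely on contraction conditions for the nonlinear filter and do not address hard safety constraints.

### A. Contributions

Under Assumptions 1–3 below, and for small $\epsilon$, we prove the following.

1. **Every safe model-based policy can be made robust** (Theorems 1 and 2). The resulting controller is safe for all admissible plants and noise sequences. Its expected cost per step exceeds that of the original policy on the model by $O(\epsilon^\alpha\log^2(1/\epsilon))$. No continuity of the policy and no filter stability are required.
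2. **The same rate bounds the loss against the best safe causal controller for the true plant** (Theorem 3). Constraints may be active, the plant may be unstable, and the constant does not depend on the horizon. For uniform or truncated Gaussian noise, $\alpha=1$. Over long horizons the noise law need not be known.
3. **The exponent is optimal in the worst case** (Theorem 4). Smoother noise does not give a rate better than linear. With sensor noise equal to $\pm1$, which violates Assumption 3, the worst-case loss stays bounded away from zero.

The upper bounds reduce the robust problem to the model-based one. They do not make the latter tractable. They also do not replace the design of [1], which needs no regularity of the noise.

Our controller starts a simulated copy of the given policy at every step and tracks a weighted average of the copies. Several ingredients are known. Steering a plant along a simulated one is the "control with a guide" of Krasovskii and Subbotin [10]. Restarting experts and sharing weight among them is due to [11], [12], and was brought to control in [13]. Xu [14] tracks exponentially weighted simulated trajectories. Simchowitz [15] uses curvature of the cost to pay for memory effects. Moving slowly to preserve constraints underlies reference governors [16] and safe online control [17].

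The new steps are a causal way to feed each copy only signals that its model could produce, a mixing rule that keeps hard constraints at a logarithmic cost per switch, and a choice of fictitious pasts that removes any need for the policy to forget.

### B. Paper structure

Section II states the problem. Section III constructs the controller and establishes safety. Section IV bounds its suboptimality. Section V gives examples with matching exponents, and Section VI concludes. Technical proofs are in the Appendix.

### C. Notation

Signals are indexed by $t=0,\dots,N-1$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for its induced norm, and $|\cdot|_2$ for the Euclidean norm. An operator on signals is *causal* if it is block lower triangular in time, and *strictly causal* if its diagonal blocks also vanish. Total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$. Finally, $x_+=\max(x,0)$.

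## II. Problem Statement

### A. Plants, policies and the benchmark

As in [1], consider
$$y=y_{\rm free}+G(u+w)+v, \tag{1}$$
with $y_t\in\mathbb R^p$, commanded input $u_t\in\mathbb R^m$, and $G$ strictly causal. We choose units so that $|v_t|,|w_t|\le1$, and set
$$q=p+m,\qquad B=[-1,1]^q,\qquad z_t=(y_t,u_t),\qquad n_t=(v_t,-w_t)\in B .$$

Identification returns a strictly causal estimate $\widehat G$ and an estimated free response $\widehat y$. Let $Rz=y-\widehat Gu$. A *plant* is a pair $P=(\Delta,d)$, with dynamics
$$Rz=\widehat y+R\tilde n,\qquad \tilde n=n+\Delta(z-n)+d . \tag{2}$$
For $\epsilon>0$, the uncertainty set is
$$\mathcal E=\{(\Delta,d):\ \Delta\text{ strictly causal},\ \|\Delta\|\le\epsilon,\ |d|\le\epsilon\}.$$
The estimated model is $\widehat P=(0,0)$.

The set $\mathcal E$ contains every system (1) with $\|G-\widehat G\|\le\epsilon$ and $|y_{\rm free}-\widehat y|\le\epsilon$. Indeed, take $\Delta(y,u)=((G-\widehat G)u,0)$ and $d=(y_{\rm free}-\widehat y,0)$. Thus $\epsilon$ plays the role of $\epsilon_\infty$ in [1], and no 2-norm bound is needed.

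A *policy* is a sequence of Borel maps $u_t=\pi_t(y_0,\dots,y_t)$. It is *safe for $P$* if $z_t\in\Gamma_t$ for all $t$ and all $n\in B^N$. When the $n_t$ are i.i.d. with law $\mu$, define
$$J_{P,\mu}(\pi)=\mathbb E\sum_{t=0}^{N-1}c_t(z_t),\qquad J^\star_{P,\mu}=\inf\{J_{P,\mu}(\pi):\pi\text{ safe for }P\},$$
where $c_t(z)=z^{\mathsf T}W_tz$. The infimum includes nonlinear policies with unlimited memory.

**Remark 1.** In [1], costs and constraints involve $u+w$. If $w_t$ is centered and independent of $v_t$, this adds a constant to the cost. The constraint on $u+w$ amounts to a tightened convex constraint on $u$.

**Remark 2.** Model (2) also covers small errors in a stabilizable and detectable realization $(A,B,C,x_0)$, even an unstable one. Using a common stabilizing observer gain, write the true and estimated noise-free behaviors as $Mz=f$ and $\widehat Mz=\widehat f$. Let $X$ be a stable causal right inverse of $\widehat M$. Then $\Delta=X(\widehat M-M)$ and $d=X(f-\widehat f)$ are of the order of the parameter error, uniformly in $N$.

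### B. Standing assumptions

Fix $\kappa\ge1$, $r\in(0,1]$, $\rho\in(0,1)$ and $\alpha\in(0,1]$.

**Assumption 1.** For all $t$, $I\preceq W_t\preceq\kappa I$, and $\Gamma_t\subseteq\kappa B$ is closed and convex.

For a causal linear controller $K_0$, put
$$\Phi=\begin{bmatrix}I\\K_0\end{bmatrix}(I-\widehat GK_0)^{-1},\qquad 
\Pi=\Phi R=\begin{bmatrix}\Phi_{yy}&-\Phi_{yu}\\ \Phi_{uy}&I-\Phi_{uu}\end{bmatrix}.$$
The blocks are built from the four closed-loop responses of the input-output parametrization [18]. Since $R\Phi=I$, we have $R\Pi=R$. Let $\Pi_{tk}$ be the block of $\Pi$ from time $k$ to time $t$.

**Assumption 2.** The following are available for the estimated model.

*i)* A controller $K_0$, not necessarily safe, with $\|\Pi_{tk}\|\le\kappa\rho^{t-k}$ for $k\le t$.

*ii)* A backup policy $\pi^\circ$ whose trajectories on $\widehat P$ satisfy $z_t+rB\subseteq\Gamma_t$ for all $t$ and all $n\in B^N$.

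Part *i)* holds uniformly in $N$ for any stabilizable and detectable time-invariant model.

**Assumption 3.** The noise law belongs to the class $\mathcal M_\alpha$ of laws $\mu$ on $B$ that have a density at least $r$ on $rB$ and satisfy, for $n\sim\mu$,
$$\mathrm{TV}\big(\mathrm{law}((1-\beta)n+b),\mu\big)\le\kappa\beta^\alpha\qquad(0<\beta<1,\ |b|\le\beta). \tag{3}$$

Densities of bounded variation satisfy (3) with $\alpha=1$ and a suitable $\kappa$.

Throughout, a *constant* depends only on $(q,\kappa,r,\rho,\alpha)$, and $C$ denotes a constant that may change from line to line. We address two questions.

- **Q1)** Can an arbitrary policy that is safe for the model be made safe for all of $\mathcal E$ with almost the same cost?
- **Q2)** How close to $J^\star_{P,\mu}$ can a robustly safe policy come when $P$ is unknown?

## III. Robustly Safe Synthesis from Model-Based Policies

The construction takes a design plant $P_0=(\Delta_0,d_0)\in\mathcal E$ and policies $\pi^1,\dots,\pi^M$ that are safe for $P_0$. The main case is $P_0=\widehat P$ and $M=1$. We need general $P_0$ to compare optimal costs, and general $M$ to handle an unknown noise law.

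### A. Simulated copies

Feeding the measured output to a model-based policy is unsafe, because the model may be unable to produce that output. We therefore run each policy in a simulation driven by a shrunken residual. The residual
$$\xi=\Phi(Rz-\widehat y)=\Pi\tilde n$$
is known up to time $t$ before $u_t$ is chosen.

Let $\delta=(\kappa+3)\epsilon/r$, and assume $\delta\le1/2$. Fix $a\in(\rho,1)$ so close to $1$ that
$$2\kappa\sum_{j\ge1}\rho^j(a^{-j}-1)\le r. \tag{4}$$
Set $\chi^0_t=0$, and $\chi^s_t=a^{t-s+1}$ for $s\ge1$. Let $\Lambda^s$ multiply the time-$t$ entry of a signal by
$$\lambda^s_t=\begin{cases}0,&t<s,\\(1-\delta)(1-\chi^s_t),&t\ge s.\end{cases}$$

The *copy* $i=(\ell,s)$ is born at time $s$ and uses the policy $\pi^\ell$. It has a *seed* $h^{\ell,s}\in B^s$, which is a fictitious noise history for the times before $s$. Let $\bar h^i$ equal $(I-\Delta_0)h^{\ell,s}$ before time $s$, and zero afterwards. The trajectory $z^i=(y^i,u^i)$ is defined recursively by
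$$R(I-\Delta_0)z^i=\widehat y+R(d_0+\bar h^i+\Lambda^s\xi),\qquad u^i_t=\pi^\ell_t(y^i_0,\dots,y^i_t). \tag{5}$$
One further copy $z^\circ$ is defined in the same way, with design plant $\widehat P$, policy $\pi^\circ$ and $s=0$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let the actual plant be any $P\in\mathcal E$, and suppose that $z_k\in\Gamma_k$ for all $k<t$. Up to time $t$, every copy $i$ born at $s\le t$ is a trajectory of its policy on its design plant, under a noise sequence $n^i$ with values in $B$. This sequence equals the seed before time $s$, and*
$$n^i_k=\lambda^s_kn_k+b^i_k,\qquad |b^i_k|\le r(1-\lambda^s_k)\qquad(s\le k\le t), \tag{6}$$
*where $b^i_k$ is determined by $n_0,\dots,n_{k-1}$. Consequently $z^i_k\in\Gamma_k$ for $k\le t$, and $z^\circ_t+rB\subseteq\Gamma_t$. Moreover,*
$$|(\Pi(z-z^i))_t|\le C(\epsilon+\chi^s_t). \tag{7}$$

The proof is in Appendix A. The controller observes neither $n$ nor $n^i$. Only the existence of $n^i$ is used.

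### B. Proposed controller

The controller uses positive constants $g\le1$, $C_0$ and $\eta_0$, and the parameters
$$\sigma_{\min}=C_0\epsilon,\qquad D=\left\lceil\frac{\log(1/\sigma_{\min})}{\log(1+g)}\right\rceil,\qquad \eta=\frac{\eta_0}{D}.$$
It has three parts.

**Target weights.** Let $\psi_0$ be uniform on the copies $(\ell,0)$, and write $c^i_t=c_t(z^i_t)$. Define the probability vector $\tilde\psi_t(i)\propto\psi_t(i)e^{-\eta c^i_t}$, and set
$$\psi_{t+1}(\ell,s)=(1-\epsilon)\tilde\psi_t(\ell,s)\quad(s\le t),\qquad \psi_{t+1}(\ell,t+1)=\epsilon\sum_{s\le t}\tilde\psi_t(\ell,s). \tag{8}$$

**Governor.** A change of weights perturbs the plant, so it must be covered by a safety margin. We measure a change $\phi$ by
$$\|\phi\|_t=\sum_{k<t}\rho^{t-k}\Big|\sum_i\phi(i)z^i_k\Big|.$$
Start from $\theta_0=\psi_0$ and $\sigma_0=\sigma_{\min}$. For $t\ge1$, compute $A_t=\|\psi_t-\theta_{t-1}\|_t$ and set
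$$(\theta_t,\sigma_t)=\begin{cases}\big(\psi_t,\ \max\{\sigma_{\min},\sigma_{t-1}/(1+g)\}\big),&A_t\le g\sigma_{t-1}\quad\text{(accept)},\\[2pt] \big(\theta_{t-1},\ (1+g)\sigma_{t-1}\big),&A_t>g\sigma_{t-1}\quad\text{(reject)}.\end{cases} \tag{9}$$

**Tracking.** The reference $\bar z=(\bar y,\bar u)$ and the applied input are
$$\bar z_t=\sigma_tz^\circ_t+(1-\sigma_t)\sum_i\theta_t(i)z^i_t,\qquad u=\bar u+K_0(y-\bar y). \tag{10}$$

We call this policy $\widehat\pi$. Running it takes $O(MN^2)$ policy evaluations and polynomially many arithmetic operations.

The constants $g$ and $C_0$ are fixed in Appendix B. Let $\bar c=q\kappa^3$, which bounds $c_t$ on $\Gamma_t$, and let $L=e^{\eta\bar c}/(1-\epsilon)$. We then take $\eta_0$, and finally a constant $\epsilon_0$, small enough that for $\epsilon\le\epsilon_0$,
$$\delta,\sigma_{\min}\le\tfrac12,\qquad L^D\le2,\qquad La\le\sqrt a,\qquad 4\kappa D(\eta\bar c+\epsilon)\le g(1-\rho). \tag{11}$$
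This is possible because $\epsilon D\to0$ as $\epsilon\to0$. Appendix C places one more constant upper bound on $\eta_0$.

**Theorem 1 (Safety).** *Let Assumptions 1 and 2 hold, and let $\epsilon\le\epsilon_0$. For every horizon and every choice of seeds, $\widehat\pi$ is safe for every $P\in\mathcal E$.*

The proof is in Appendix B. It shows that the tracking error never exceeds the margin $r\sigma_t$ supplied by the backup copy. No assumption on the noise law is used.

## IV. Suboptimality Analysis

In this section Assumptions 1 and 2 hold and $\epsilon\le\epsilon_0$.

A *restart path* is a sequence $s(0),\dots,s(N)$ with $s(0)=0$ and $s(t+1)\in\{s(t),t+1\}$. Let $F$ be its number of changes. The controller competes with every such path, even one chosen in hindsight.

**Lemma 2.** *For every $P\in\mathcal E$, every $n\in B^N$, every $\ell$ and every restart path,*
$$\sum_tc_t(z_t)\le\sum_tc^{(\ell,s(t))}_t+C\log\frac1\epsilon\left(\log M+F\log\frac1\epsilon+\epsilon N\right).$$

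The proof is in Appendix C.

Restarting is useful only if a new copy is no worse placed than the one it replaces. The seeds ensure this. Associate with each $\pi^\ell$ a design law $\mu^\ell\in\mathcal M_\alpha$, and drop $\ell$ from the seeds for brevity.

For $h\in B^t$, let $V_t(h)$ be the expected cost of $\pi^\ell$ on $P_0$ from time $t$ onwards, when the earlier noise is $h$ and the remaining noise is i.i.d. with law $\mu^\ell$. Thus $V_0=J_{P_0,\mu^\ell}(\pi^\ell)$ and $V_N=0$. We call the seeds *accurate* if, for every $\ell$ and all $0\le s<t<N$,
$$\mathbb E\big(V_t(h^t)-V_t(h^s,n_s,\dots,n_{t-1})\big)_+\le\epsilon/N, \tag{12}$$
where the $n_k$ are i.i.d. with law $\mu^\ell$.

**Lemma 3.** *Accurate seeds exist. They can be found with probability at least $1-\omega$ by simulating the policies on $P_0$ a number of times polynomial in $N$, $M$, $1/\epsilon$ and $\log(1/\omega)$.*

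**Lemma 4.** *Let the seeds be accurate, and fix $P\in\mathcal E$, $\mu\in\mathcal M_\alpha$ and $\ell$. On an extension of the probability space there is a random restart path such that*
$$\mathbb EF\le CN\big(\epsilon^\alpha+\mathrm{TV}(\mu,\mu^\ell)\big),\qquad \mathbb E\sum_tc^{(\ell,s(t))}_t\le J_{P_0,\mu^\ell}(\pi^\ell)+\bar c\,\mathbb EF+\epsilon N.$$

The proofs are in Appendices D and E. The path in Lemma 4 restarts whenever a coupling between the copy's noise and ideal noise fails. The controller cannot observe these failures, but by Lemma 2 it does not need to. This answers Q1.

**Theorem 2 (Performance transfer).** *Let Assumptions 1–3 hold, let $\epsilon\le\epsilon_0$, and let the seeds be accurate. For every $N\ge1$, every $P\in\mathcal E$ and every $\ell$,*
$$J_{P,\mu}(\widehat\pi)\le J_{P_0,\mu^\ell}(\pi^\ell)+CN\big(\epsilon^\alpha+\mathrm{TV}(\mu,\mu^\ell)\big)\log^2\frac1\epsilon+C\log\frac1\epsilon\,\log M. \tag{13}$$

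*Proof.* Apply Lemma 2 to each realization of the path in Lemma 4, take expectations, and use $\epsilon\le\epsilon^\alpha$. ∎

Since $P_0$ is arbitrary, Theorem 2 also transfers policies from the true plant to the model. Using it in both directions answers Q2. Call a policy *$\tau$-optimal for $(\widehat P,\mu)$* if it is safe for $\widehat P$ and its cost is at most $J^\star_{\widehat P,\mu}+N\tau$.

**Theorem 3 (Near-optimality among all causal policies).** *Let Assumptions 1–3 hold, let $\epsilon\le\epsilon_0$, and let $N\ge1$.*

*i) For all $P,P'\in\mathcal E$ and $\mu,\mu'\in\mathcal M_\alpha$,*
$$|J^\star_{P,\mu}-J^\star_{P',\mu'}|\le CN\big(\epsilon^\alpha+\mathrm{TV}(\mu,\mu')\big)\log^2(1/\epsilon).$$

*ii) Build $\widehat\pi$, with accurate seeds, from one policy that is $\tau$-optimal for $(\widehat P,\mu)$. Then, for every $P\in\mathcal E$, the policy $\widehat\pi$ is safe and*
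$$\frac{J_{P,\mu}(\widehat\pi)-J^\star_{P,\mu}}{N}\le\tau+C\epsilon^\alpha\log^2\frac1\epsilon. \tag{14}$$

*iii) There is a single policy, not depending on $\mu$, that is safe for all of $\mathcal E$ and satisfies, for every $P\in\mathcal E$ and every $\mu\in\mathcal M_\alpha$,*
$$\frac{J_{P,\mu}(\widehat\pi)-J^\star_{P,\mu}}{N}\le C\left(\epsilon^\alpha+\frac{\epsilon^{-q}}N\right)\log^2\frac1\epsilon.$$

*Proof.* Theorem 1 applied to $\pi^\circ$ shows that every plant in $\mathcal E$ has a safe policy.

For *i)*, take any policy safe for $P'$ and apply Theorems 1 and 2 with $P_0=P'$, $M=1$ and $\mu^1=\mu'$. Take the infimum over that policy, and then exchange the two pairs.

For *ii)*, apply Theorem 2 with $P_0=\widehat P$ and $\mu^1=\mu$, followed by *i)*.

For *iii)*, we first cover $\mathcal M_\alpha$. Comparing (3) for a given $b$ and for $b=0$, and rescaling, shows that a translation of size at most $\epsilon$ changes $\mu$ by at most $2\kappa\epsilon^\alpha$ in total variation. Partition $B$ into at most $(3/\epsilon)^q$ equal cubes of side at most $\epsilon$. Averaging the density over each cube changes $\mu$ by at most $C\epsilon^\alpha$.

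Round the cube masses to multiples of $\epsilon^{q+1}$, and choose one law $\mu^\ell\in\mathcal M_\alpha$ for each rounded vector that occurs. Every $\mu\in\mathcal M_\alpha$ is then within $C\epsilon^\alpha$ of some $\mu^\ell$, and $\log M\le C\epsilon^{-q}\log(1/\epsilon)$. Let $\pi^\ell$ be $\epsilon$-optimal for $(\widehat P,\mu^\ell)$, and combine (13) with *i)*. ∎

Given the past, $y_t$ is a translate of $v_t$. The density lower bound therefore gives $J^\star_{P,\mu}\ge N/C$. Hence (14) also bounds the relative gap, the quantity studied in [1], up to a constant factor. No term like $S(\epsilon_\infty)$ remains.

The result does not depend on the identification method. If $T$ samples certify $\epsilon=\widetilde O(T^{-1/2})$, then on the certified event the gap in (14) is $\tau+\widetilde O(T^{-\alpha/2})$.

## V. Examples: Sharpness of the Rate

Both examples use $W_t=I$ and $K_0=0$, and signals vanish at negative times. The estimated model has $d=0$, and only the free response is perturbed. Any sequence $d$ is the free response of a delay line, so the perturbed systems are of the form (1).

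### A. Example: the regularity of the sensor noise

Let $\alpha\in[0,1]$ and $\epsilon\le1/2$. With superscripts denoting components, consider
$$\begin{aligned}y^1_t&=\epsilon(u^1+w^1)_{t-1}+v^1_t+d_t,\\ y^2_t&=(u^1+w^1)_{t-2}+(u^2+w^2)_{t-1}+v^2_t,\end{aligned} \tag{15}$$
with constraints $|u_t|\le1$ and $|y_t|\le5$. The first sensor gives a faint preview of a disturbance that the second input can offset.

All noise components are independent. The component $v^1_t$ is symmetric, with
$$\mathbb P(1-|v^1_t|\le x)=x^\alpha\qquad(0<x\le1),$$
and the others are uniform on $[-1,1]$. For $\alpha=1$, $v^1_t$ is uniform. For $\alpha=0$ it equals $\pm1$, the law used in the experiments of [1].

Assumptions 1 and 2 hold with $\pi^\circ=0$, with constants independent of $N$ and $\epsilon$. For $\alpha>0$, Assumption 3 holds too. The joint density is at least $\alpha/16$. To check (3), remove the mass $\beta^\alpha$ of $v^1$ that lies within $\beta$ of $\pm1$. The remaining density has variation $O(\beta^{\alpha-1})$, so the affine map in (3) changes it by $O(\beta^\alpha)$ in $L^1$.

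### B. Example: an active constraint

Consider the scalar system
$$y_t=(u+w)_{t-1}+v_t+d_t, \tag{16}$$
with constraints $|y_t|,|u_t|\le10$ for all $t$, and $y_t\ge1$ for $t\ge1$. The noises are independent and centered, and may be arbitrarily smooth. Assumptions 1 and 2 hold with $\pi^\circ\equiv5$.

**Theorem 4 (Lower bounds).** *Let $N\ge3$ and $\epsilon\le1/2$, and let $\pi$ be any policy that is safe for all of $\mathcal E$.*

*i) For (15), some $P\in\mathcal E$ satisfies $J_{P,\mu}(\pi)-J^\star_{P,\mu}\ge N\epsilon^\alpha/3072$.*

*ii) For (16), $J_{\widehat P,\mu}(\pi)-J^\star_{\widehat P,\mu}\ge6N\epsilon$.*

The proof is in Appendix F. The bounds apply to adaptive policies as well. The model in (15) depends on $\epsilon$, so *i)* concerns the worst case over the class of problems. Together with Theorem 3, it places that worst-case loss per step between the orders $\epsilon^\alpha$ and $\epsilon^\alpha\log^2(1/\epsilon)$. The case $\alpha=0$ shows that bounded noise alone allows no uniform near-optimality guarantee against nonlinear policies.

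## VI. Conclusions

For stabilizable, strictly feasible linear-quadratic problems with bounded convex constraints and regular bounded noise, we have determined the worst-case cost of a small model error in safe output feedback, up to two logarithmic factors. The benchmark is the best causal controller for the true plant, and the bound is uniform in the horizon. The proof converts any safe model-based policy into a robustly safe one.

The constants are not optimized. The one in Lemma 4 can be exponentially large in $q$ and in the ramp length $1/(1-a)$. It remains open whether this dependence and the logarithms can be removed, and whether a number of copies independent of $N$ suffices.

## Appendix

### A. Proof of Lemma 1

We drop the superscript $s$. Since $\Delta$ is strictly causal, for $k\le t$,
$$|\tilde n_k-n_k|\le(\kappa+2)\epsilon,\qquad|\tilde n_k|\le2 .$$
Define $n^i$ recursively by
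$$(I-\Delta_0)n^i=\bar h^i+\Lambda\tilde n+(\Lambda\Pi-\Pi\Lambda)\tilde n. \tag{17}$$
Using $R\Pi=R$ and $\xi=\Pi\tilde n$, we obtain $R(I-\Delta_0)n^i=R(\bar h^i+\Lambda\xi)$. Thus (5) is exactly (2) for the plant $P_0$ with noise $n^i$.

Before time $s$, the terms in (17) containing $\Lambda$ vanish, so $n^i$ equals the seed. For $k\ge s$, we have $n^i_k=\lambda_kn_k+b^i_k$ with
$$b^i_k=\lambda_k(\tilde n_k-n_k)+(\Delta_0n^i)_k+\sum_{j<k}(\lambda_k-\lambda_j)\Pi_{kj}\tilde n_j .$$
Every term is determined by the noise before time $k$. The definition of $\lambda$ gives
$$0\le\lambda_k-\lambda_j\le(1-\delta)\chi_k\big(a^{-(k-j)}-1\big).$$
This includes the case $j<s$, where $\chi_ka^{-(k-j)}\ge1$.

Assume inductively that $n^i_j\in B$ for $j<k$. By (4),
$$|b^i_k|\le(\kappa+3)\epsilon+r(1-\delta)\chi_k=r(1-\lambda_k).$$
Hence $|n^i_k|\le1$, which closes the induction and proves (6). The constraints on the copies follow from the safety and causality of their policies.

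Finally, let $\tilde n^i=n^i+\Delta_0(z^i-n^i)+d_0$. Then $\Pi(z-z^i)=\Pi(\tilde n-\tilde n^i)$. For every $k\le t$,
$$|\tilde n_k-\tilde n^i_k|\le2(1-\lambda_k)+2(\kappa+2)\epsilon\le C\epsilon+2\chi_ta^{-(t-k)} .$$
Multiplying by $\kappa\rho^{t-k}$ and summing proves (7), because $\rho<a$. ∎

### B. Proof of Theorem 1

We use induction on $t$. Suppose that $z_k\in\Gamma_k$ for $k<t$, so that Lemma 1 applies.

*Step 1: the weights.* By (8), copies born by time $j$ satisfy
$$L^{-1}\psi_j(i)\le\psi_{j+1}(i)\le L\psi_j(i), \tag{18}$$
and the copies born at $j+1$ have total weight $\epsilon$. In particular,
$$\sum_i|\psi_{j+1}(i)-\psi_j(i)|\le2(1-L^{-1})\le2(\eta\bar c+\epsilon).$$
Also, $\|\phi\|_j\le\frac{\kappa}{1-\rho}\sum_i|\phi(i)|$.

*Step 2: the governor.* Let $t'\le t$ be the last acceptance time, counting $0$ as one. We claim that
$$\sigma_{\min}\le\sigma_t<1,\qquad\theta_t=\psi_{t'},\qquad t-t'<D. \tag{19}$$
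This holds at time $0$. If it holds at time $t-1$, then Step 1 and (11) give $A_t\le g/2$. An acceptance clearly preserves (19). A rejection requires $\sigma_{t-1}<1/2$, so that
$$1>\sigma_t\ge(1+g)^{t-t'}\sigma_{\min}.$$
This gives $t-t'<D$ and proves the claim.

*Step 3: the tracking error.* Let $e=z-\bar z$. By (10), its input part is $K_0$ times its output part, so $e=\Phi Re=\Pi e$. Let $\vartheta_t$ give weight $\sigma_t$ to the backup copy and $(1-\sigma_t)\theta_t(i)$ to copy $i$. Telescoping $\vartheta_t-\vartheta_k$ yields
$$e_t=\sum_i\vartheta_t(i)(\Pi(z-z^i))_t+\sum_{j=1}^t\sum_{k<j}\Pi_{tk}\sum_i(\vartheta_j-\vartheta_{j-1})(i)\,z^i_k. \tag{20}$$

By (18) and (19), the copies born at $s\ge1$ have total $\theta_t$-weight at most $\epsilon L^{t-s}$. By (7) and $La\le\sqrt a$, the first sum in (20) has norm at most
$$C\epsilon+C\epsilon\sum_{j\ge0}(La)^j\le C_1\epsilon .$$

For the second sum, (9) gives
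$$\|\theta_j-\theta_{j-1}\|_j\le g\sigma_{j-1},\qquad|\sigma_j-\sigma_{j-1}|\le g\sigma_{j-1},\qquad\sigma_{j-1}\le(1+g)^{t-j+1}\sigma_t .$$
Hence $\|\vartheta_j-\vartheta_{j-1}\|_j\le\big(1+\frac{2\kappa}{1-\rho}\big)g\sigma_{j-1}$. If $\rho(1+g)\le\sqrt\rho$, the second sum has norm at most
$$\kappa\sum_{j=1}^t\rho^{t-j}\|\vartheta_j-\vartheta_{j-1}\|_j\le C_2\,g\,\sigma_t .$$

The constants $C_1$ and $C_2$ do not depend on $g$, $C_0$ or $\eta_0$. Choose
$$g=\min\{1,\ \rho^{-1/2}-1,\ r/(2C_2)\},\qquad C_0=2C_1/r .$$
Then
$$|e_t|\le r\sigma_t. \tag{21}$$
Therefore
$$z_t=\sigma_t\big(z^\circ_t+e_t/\sigma_t\big)+(1-\sigma_t)\sum_i\theta_t(i)z^i_t$$
is a convex combination of points of $\Gamma_t$. ∎

### C. Proof of Lemma 2

Fix the noise realization. Regard $z^\bullet_k$ and $c^\bullet_k$ as functions of the copy. Let $\mathsf E_j$ and $\mathsf{Var}_j$ denote the mean and Euclidean variance under $\psi_j$, and put $U_t=\mathsf{Var}_t(z^\bullet_t)$. In Steps 1–3, the constants $C$ do not depend on $\eta_0$.

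*Step 1: comparing variances.* The variance of $f$ is the minimum over $x$ of the mean of $|f-x|_2^2$. Hence (18) gives, for $f=z^\bullet_k$,
$$\mathsf{Var}_jf\le L\,\mathsf{Var}_{j+1}f,\qquad\mathsf{Var}_{j+1}f\le L\,\mathsf{Var}_jf+C\epsilon .$$
Iterating, with $t'$ as in (19), we get
$$\mathsf{Var}_j(z^\bullet_k)\le L^{|j-k|}\big(U_k+C\epsilon|j-k|\big),\qquad U_t\le2\,\mathsf{Var}_{t'}(z^\bullet_t)+C\epsilon D. \tag{22}$$

*Step 2: the cost of moving the weights.* Passing from $\psi_j$ to $\tilde\psi_j$ changes the mean of $f$ by
$$\mathsf{Cov}_j(e^{-\eta c^\bullet_j},f)\big/\mathsf E_je^{-\eta c^\bullet_j}.$$
The denominator is at least $1/2$. Since the stage costs are Lipschitz on $\kappa B$, we have $\mathsf{Var}_j(e^{-\eta c^\bullet_j})\le C\eta^2U_j$ and $\mathsf{Var}_j(c^\bullet_k)\le C\,\mathsf{Var}_j(z^\bullet_k)$. Passing from $\tilde\psi_j$ to $\psi_{j+1}$ changes the means of $z^\bullet_k$ and $c^\bullet_k$ by at most $C\epsilon$. The Cauchy–Schwarz inequality then gives
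$$X_{jk}:=|(\mathsf E_{j+1}-\mathsf E_j)z^\bullet_k|+|(\mathsf E_{j+1}-\mathsf E_j)c^\bullet_k|\le C\eta\big(U_j+\mathsf{Var}_j(z^\bullet_k)\big)+C\epsilon .$$

For $t-D\le j<t$ and $k\le t$, we have $|j-k|\le D+t-k$. Using (22), $L^D\le2$ and $\eta D\le1$,
$$X_{jk}\le CL^{t-k}\big(\eta(U_j+U_k)+\epsilon(1+t-k)\big).$$
Define
$$H_t=\sum_{j=(t-D)_+}^{t-1}\ \sum_{k\le t}\rho^{t-k}X_{jk}.$$
Since $\rho L\le\sqrt a$, summing over $t$ gives
$$\sum_tH_t\le C\eta D\sum_tU_t+C\epsilon DN. \tag{23}$$
By (19) and telescoping, $A_t\le H_t$ and $|(\mathsf E_{t'}-\mathsf E_t)c^\bullet_t|\le H_t$.

At a rejection, $\sigma_t\le2A_t/g$. Thus in both cases of (9),
$$\sigma_t\le\frac{\sigma_{t-1}}{1+g}+\sigma_{\min}+\frac{2A_t}{g},$$
and consequently
$$\sum_t\sigma_t\le C\epsilon N+C\sum_tH_t. \tag{24}$$

*Step 3: the gain from averaging.* By (10) and (21), $|z_t-\mathsf E_{t'}z^\bullet_t|\le C\sigma_t$. Since $W_t\succeq I$,
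$$\begin{aligned}c_t(z_t)&\le\mathsf E_{t'}c^\bullet_t-\mathsf{Var}_{t'}(z^\bullet_t)+C\sigma_t\\&\le\mathsf E_tc^\bullet_t+H_t-\tfrac12U_t+C\epsilon D+C\sigma_t .\end{aligned}$$
Let $\hat c_t=-\eta^{-1}\log\mathsf E_te^{-\eta c^\bullet_t}$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to the centered cost gives $\mathsf E_tc^\bullet_t\le\hat c_t+C\eta U_t$. Together with (23) and (24),
$$\sum_tc_t(z_t)\le\sum_t\hat c_t+\big(C_3\eta_0-\tfrac12\big)\sum_tU_t+C\epsilon DN .$$
We require $\eta_0\le1/(2C_3)$, so the middle term is nonpositive.

*Step 4: following the path.* By (8), the ratio $\psi_{t+1}(\ell,s(t+1))/\psi_t(\ell,s(t))$ is at least $\exp\big(\eta(\hat c_t-c^{(\ell,s(t))}_t)\big)$ times $\epsilon$ at a restart, and times $1-\epsilon$ otherwise. The initial weight is $1/M$ and the final weight is at most $1$. Taking logarithms,
$$\sum_t\hat c_t\le\sum_tc^{(\ell,s(t))}_t+\eta^{-1}\big(\log M+F\log(1/\epsilon)+2\epsilon N\big).$$
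Both $D$ and $\eta^{-1}$ are at most $C\log(1/\epsilon)$, which completes the proof. ∎

### D. Proof of Lemma 3

For existence, choose $h^t$ with $V_t(h^t)\le\inf V_t+\epsilon/N$.

For the sampling procedure, let $\gamma=\epsilon/(3N)$ and $\nu=\gamma/(\bar cN)$. For each $\ell$, construct $h^1,h^2,\dots$ in order. At stage $t$, extend each earlier seed $h^s$ to length $t$ by i.i.d. noise, independently $\lceil\nu^{-1}\log(2MN^2/\omega)\rceil$ times. Estimate $V_t$ at every extension to accuracy $\gamma$, and let $h^t$ be the extension with the smallest estimate.

Total costs lie in $[0,\bar cN]$. By Hoeffding's inequality, polynomially many simulations make all estimates this accurate with probability at least $1-\omega/2$.

Condition on the earlier stages. Let $Z$ be the value of $V_t$ at a random extension of $h^s$, and choose $Q$ with $\mathbb P(Z<Q)\le\nu\le\mathbb P(Z\le Q)$. Except with probability $\omega/(2MN^2)$, some sampled extension has value at most $Q$. In that case $V_t(h^t)\le Q+2\gamma$, and
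$$\mathbb E_Z\big(V_t(h^t)-Z\big)_+\le2\gamma+\bar cN\nu=\epsilon/N .$$
A union bound over $(\ell,s,t)$ completes the proof. ∎

### E. Proof of Lemma 4

*Step 1: the coupling.* Add an independent uniform random variable at each time. Let $\mathcal F_t$ be generated by these variables and the noise up to time $t$.

Suppose that $s(t)$ is $\mathcal F_{t-1}$-measurable, and let $i=(\ell,s(t))$. By Theorem 1 and (6), $n^i_t=\lambda n_t+b$, where $\lambda$ and $b$ are $\mathcal F_{t-1}$-measurable. Two laws can be coupled so that the probability of disagreement equals their total variation distance [19]. Applying this conditionally, we obtain an $\mathcal F_t$-measurable $n^*_t$ with conditional law $\mu^\ell$ and
$$\mathbb P(n^*_t\ne n^i_t\mid\mathcal F_{t-1})=\mathrm{TV}\big(\mathrm{law}(\lambda n_t+b\mid\mathcal F_{t-1}),\mu^\ell\big). \tag{25}$$
Both laws have jointly measurable densities, so the coupling can be chosen measurably. Set $s(t+1)=t+1$ if $n^*_t\ne n^i_t$, and $s(t+1)=s(t)$ otherwise. The sequence $n^*$ is i.i.d. with law $\mu^\ell$.

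*Step 2: the number of restarts.* Put $\varpi=\kappa\delta^\alpha+\mathrm{TV}(\mu,\mu^\ell)$. By (3) and (6), the probability (25) is at most $\varpi+\kappa(\chi^{s(t)}_t)^\alpha$.

It is also bounded away from $1$. Indeed, $b+\lambda rB\subseteq rB$, both densities are at least $r$ on this cube, and $\lambda\ge(1-a)/2$. So (25) is at most $1-r(r(1-a))^q$.

A copy with $s\ge1$ and age $j=t-s$ therefore restarts with probability at most $\varpi+x_j$, where
$$x_j=\min\big\{1-r(r(1-a))^q,\ \kappa a^{\alpha(j+1)}\big\}.$$
The copy with $s=0$ restarts with probability at most $\varpi$.

Let $\zeta_j=\prod_{k\ge j}(1-x_k)$. The $x_k$ are summable and less than $1$, so $\zeta_0$ is a positive constant. Define $\Psi_t=0$ if $s(t)=0$, and $\Psi_t=(1-\zeta_{t-s(t)})/\zeta_0$ otherwise. Let $I_t$ indicate that $s(t+1)=t+1$. At a restart, $I_t+\Psi_{t+1}=1/\zeta_0$. Hence, if $s(t)\ge1$ and the age is $j$,
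$$\mathbb E[I_t+\Psi_{t+1}\mid\mathcal F_{t-1}]\le\frac{1-\zeta_{j+1}+(x_j+\varpi)\zeta_{j+1}}{\zeta_0}\le\Psi_t+\frac\varpi{\zeta_0}.$$
The final bound also holds when $s(t)=0$. Summing gives $\mathbb EF\le N\varpi/\zeta_0$, which is the first claim.

*Step 3: the cost along the path.* Define
$$Y_t=V_t(h^{s(t)},n^*_{s(t)},\dots,n^*_{t-1}),\qquad Y'_{t+1}=V_{t+1}(h^{s(t)},n^*_{s(t)},\dots,n^*_t),$$
with $Y_N=Y'_N=0$. Let $c^*_t$ be the time-$t$ cost of $\pi^\ell$ on $P_0$ under the noise history appearing in $Y'_{t+1}$. By the definition of $V_t$,
$$Y_t=\mathbb E[c^*_t+Y'_{t+1}\mid\mathcal F_{t-1}].$$

If $I_t=0$, the current copy has received exactly this noise history. Then its cost is $c^*_t$, and $Y_{t+1}=Y'_{t+1}$. If $I_t=1$, its cost is at most $\bar c$, and $Y_{t+1}=V_{t+1}(h^{t+1})$. In both cases $c^{(\ell,s(t))}_t\le c^*_t+\bar cI_t$ and, for $t+1<N$,
$$Y_{t+1}-Y'_{t+1}\le\sum_{s\le t}\big(V_{t+1}(h^{t+1})-V_{t+1}(h^s,n^*_s,\dots,n^*_t)\big)_+ .$$
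By (12), the right side has expectation at most $\epsilon$. Summing over $t$ and using $Y_0=J_{P_0,\mu^\ell}(\pi^\ell)$ proves the second claim. ∎

### F. Proof of Theorem 4

*Part i).* Draw the $d_t$ independently and uniformly from $\{\pm\epsilon/2\}$. Define
$$x_t=u^1_{t-1}+w^1_{t-1},\qquad Y_t=y^1_t-\epsilon u^1_{t-1}=\epsilon w^1_{t-1}+v^1_t+d_t,$$
and let $\varphi(s)=\mathbb E[w^1\mid\epsilon w^1+v^1=s]$, in a version with values in $[-1,1]$.

The triple $(w^1_{t-1},v^1_t,d_t)$ enters $y_0,\dots,y_t$ only through $Y_t$, and it is independent of the earlier outputs, of $y^2_t$ and of the other entries of $d$. Therefore, under $\pi$,
$$\hat x_t:=\mathbb E[x_t\mid y_0,\dots,y_t,d]=u^1_{t-1}+\varphi(Y_t-d_t).$$

For each $d$, let $\pi^d$ imitate $\pi$, except that it uses $u^2_t=-\hat x_t/2$ for $1\le t\le N-2$. It can recover the outputs that $\pi$ would have seen, because the change in $u^2$ shifts $y^2$ by a known amount. It is safe, since $|\hat x_t|\le2$ gives $|u^2_t|\le1$ and $|y^2_t|\le5$.

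The only cost terms affected are $(u^2_t)^2+(x_t+u^2_t+w^2_t+v^2_{t+1})^2$. Completing the square and averaging over $d$, the saving at time $t$ is
$$2\,\mathbb E\big(u^2_t+\hat x_t/2\big)^2\ge\tfrac12\,\mathbb E\,\mathrm{Var}\big(\varphi(Y_t-d_t)\mid Y_t\big), \tag{26}$$
where $u^2_t$ is the input of $\pi$.

Let $f$ be the density of $\epsilon w^1+v^1$. For $|\beta|<1$, the value $1+\epsilon\beta$ arises exactly from $v^1\ge1-\epsilon(1-\beta)$. As $w^1$ is uniform,
$$f(1+\epsilon\beta)=\frac{(\epsilon(1-\beta))^\alpha}{4\epsilon},\qquad\varphi(1+\epsilon\beta)=\frac{\beta+\alpha}{1+\alpha}.$$

For $|Y-1|\le\epsilon/4$, write $f_\pm=f(Y\pm\epsilon/2)$ and $\varphi_\pm=\varphi(Y\pm\epsilon/2)$. Then $f_\pm\ge\epsilon^{\alpha-1}/16$ and $\varphi_+-\varphi_-\ge1/2$. Hence
$$\mathbb E\,\mathrm{Var}\big(\varphi(Y_t-d_t)\mid Y_t\big)\ge\int_{|Y-1|\le\epsilon/4}\frac{f_+f_-}{2(f_++f_-)}(\varphi_+-\varphi_-)^2\,dY\ge\frac{\epsilon^\alpha}{512}.$$
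Summing (26), the gap averaged over $d$ is at least $(N-2)\epsilon^\alpha/1024\ge N\epsilon^\alpha/3072$. Some $d$ attains at least this average.

*Part ii).* After any history of $\widehat P$ up to a time $t\le N-2$, the continuation $w_t=v_{t+1}=-1$, $d_{t+1}=-\epsilon$ remains possible. Robust safety therefore forces $u_t\ge3+\epsilon$.

For $\widehat P$ alone, the policy with $u_t=3$ for $t\le N-2$ and $u_{N-1}=0$ is safe. Moreover, $\mathbb E(u_t^2+y_{t+1}^2)$ equals $2\,\mathbb Eu_t^2$ plus a term that does not depend on the policy. The gap is thus at least
$$2(N-1)\big((3+\epsilon)^2-9\big)\ge6N\epsilon .\qquad∎$$
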